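# The Factor Two is a Statistical Threshold for the $k$-Center Semi-Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric $k$-center semi-bandit of Perrault (2022), an agent repeatedly opens $k$ centers among $n$ cities and receives noisy measurements of the distances between the open centers. Its cost, the largest distance from a city to its nearest center, is never observed. Regret has so far been measured against twice the optimum, the best factor attainable in polynomial time unless P = NP. We ask whether an agent with unlimited computing power would still need this factor. For sub-Gaussian outcomes, $n>2k$ and a horizon $T\ge nk^4$, we prove that the minimax regret against $\rho$ times the optimum is
$$\sqrt{nT}+\min\big\{\eta T,\ (\eta nT/k)^{2/3}\big\},\qquad \eta=\max\{2-\rho,0\},$$
up to logarithmic factors and uniformly in $\rho\ge1$. The rate thus jumps from $T^{2/3}$ to $\sqrt T$ exactly at $\rho=2$. At this factor we give an efficient policy with gap-dependent regret $O(n\log(nT)/\Delta)$, which is optimal for $k\geq3$ and linear in $n$, although there are $\binom n2$ arms. For outcomes in $[0,1]$ the threshold is still $2$, and the jump is from $\sqrt T$ to polylogarithmic regret.

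## 1 Introduction

In a stochastic combinatorial multi-armed bandit (CMAB), an agent selects an action at each round and observes the random outcomes of the arms attached to it. The value of an action is a known function of the unknown means. Optimizing this function is often NP-hard, so the agent is usually compared with an approximation of the optimum. This gives the notion of *approximation regret* (Chen et al., 2016).

Approximation is delicate for Combinatorial Thompson Sampling (CTS). Wang and Chen (2018) found an approximation oracle with which CTS has linear regret, and Kong et al. (2021) proved an $O(\log(T)/\Delta^2)$ bound for the greedy oracle. Perrault (2022) obtained $O(\log(T)/\Delta)$ under a condition called REDUCE2EXACT, which bounds the approximation gap by the gaps of sub-problems that are solved exactly.

One of Perrault's examples, metric $k$-center, has an unusual feature. The agent observes the distances *between centers*, but pays for the distances *from cities to centers*. The cost therefore violates the smoothness assumption of standard CMAB analyses, and only the sub-problems of the greedy $2$-approximation satisfy it. So the approximation might be doing statistical work as well as computational work. Can an agent with unlimited computing power compete with a better factor at the same rate? If not, at which factor does the rate change?

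**Contributions.** We determine the minimax regret of this problem for every factor $\rho\ge1$, including its dependence on $n$, $k$ and $\rho$ (Theorem 3). The rate changes at $\rho=2$. This holds even for $k=2$, where the offline problem is solved by enumeration. Bounded outcomes give different rates but the same threshold (Theorem 4). For fixed $\rho$, $n>2k$ and large $T$, the rates are as follows, up to logarithmic factors.

| Outcomes | $1<\rho<2$ | $\rho=2$ | $\rho>2$ |
|---|---|---|---|
| sub-Gaussian | $(nT/k)^{2/3}$ | $\sqrt{nT}$ | $\sqrt{nT}$ |
| in $[0,1]$ | $(n/k)\sqrt T$ | between $n$ and $n^2$ | $n$ |

Our main tool is a new policy for $\rho=2$ (Theorem 1). The only earlier guarantee that we know for this problem is Theorem 2 of Perrault (2022). It sums over all pairs of cities, has a leading term of order $n^2k^2\log(k)\log(T)/\Delta_{\min}$, and comes with no gap-free version. Our bound is $O(n\log(nT)/\Delta_{\min})$, which is optimal for $k\ge3$ (Theorem 2). We also show that REDUCE2EXACT fails for every $\rho<2$, however expensive the oracle (Proposition 1).

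**Further related work.** The factor $2$ is attained offline by Gonzalez (1985) and by Hochbaum and Shmoys (1985), and improving it is NP-hard (Hsu and Nemhauser, 1979). Our policy builds on the threshold search of Hochbaum and Shmoys. Its second stage is a form of successive elimination (Even-Dar et al., 2006). Jali et al. (2020) count the noisy distance queries needed to reproduce the greedy solution. In their model, any pair can be queried and no clustering cost is paid while learning.

The separation between $\sqrt T$ and $T^{2/3}$ is familiar from partial monitoring (Cesa-Bianchi et al., 2006; Bartók et al., 2014; Kirschner et al., 2023), where changing the benchmark can also change the rates (Lattimore, 2022). Those results do not treat approximation regret for a nonlinear cost. Our $T^{2/3}$ lower bound borrows their principle of making every informative action expensive. The other lower bounds use the methods of Lai and Robbins (1985) and Auer et al. (2002).

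## 2 Model and definitions

Let $V$ be a set of $n$ cities and let $2\le k<n$. The unknown parameter is a metric $d$ on $V$ with values in $[0,1]$, where distinct cities may be at distance zero. The arms are the pairs of cities. At round $t$, the agent selects $A_t\subset V$ with $|A_t|=k$. An outcome vector $\mathbf X_t$ of mean $d$ is drawn from a fixed distribution, independently of the past. The agent observes $X_{e,t}$ for the pairs $e\subset A_t$, and nothing else. The horizon $T$ is known.

For $P\subset V$, define the *cost* and the *separation*
$$c(P)\triangleq\max_{v\in V}d(v,P),\qquad \operatorname{sep}(P)\triangleq\min_{u,v\in P,\ u\ne v}d(u,v).$$
We set $c(\emptyset)=1$, and $\operatorname{sep}(P)=\infty$ if $|P|\le1$. Let $c^*\triangleq\min_{|A|=k}c(A)$. Playing a set of fewer than $k$ cities means playing any superset of size $k$, which can only lower the cost.

**Definition 1 (Approximation regret).** For $\rho\ge1$ and a policy $\pi$, let
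$$\Delta_\rho(A)\triangleq0\vee\big(c(A)-\rho c^*\big),\qquad R_{T,\rho}(\pi)\triangleq\mathbb E\Big[\sum_{t=1}^T\Delta_\rho(A_t)\Big].$$

This is $\rho$ times the $\alpha$-approximation regret of Perrault (2022), with $\alpha=1/\rho$. We consider the two outcome models of that paper.

**Assumption 1 (Sub-Gaussian outcomes).** For every vector $\boldsymbol\lambda$, $\ \mathbb E\,e^{\boldsymbol\lambda^{\mathsf T}(\mathbf X-d)}\le e^{\|\boldsymbol\lambda\|_2^2/8}$.

**Assumption 2 (Bounded outcomes).** The coordinates of $\mathbf X$ are independent and lie in $[0,1]$.

**Definition 2 (Other definitions).** Under either assumption, the minimax regret $R^*_{T,\rho}$ is the infimum over policies of the supremum of $R_{T,\rho}(\pi)$ over metrics and admissible distributions. We write $\Delta_{\min}$ for the smallest positive value of $\Delta_2$, when there is one, and
$$\eta\triangleq0\vee(2-\rho),\qquad\Lambda\triangleq\log(nT).$$

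All constants hidden in $O$ and $\Omega$ are universal. We will use the classical pigeonhole argument in the following form.

**Lemma 1.** (a) If $|Q|=k+1$, then $\operatorname{sep}(Q)\le2c^*$. (b) If $|A|=k$, then $\min\{c(A),\operatorname{sep}(A)\}\le2c^*$.

*Proof.* Two cities of $Q$ are within $c^*$ of the same optimal center, which gives (a). For (b), apply (a) to $A$ together with a city of $V\setminus A$ farthest from $A$. ∎

## 3 An optimal policy: the $\rho=2$ case

Offline, one can search for a threshold $\tau$ and greedily build a set of separation at least $\tau$. If the set reaches $k+1$ cities, then $\tau\le2c^*$. Otherwise its cost is at most $\tau$.

Online, this meets two obstacles. First, a measurement of precision $\varepsilon$ takes about $\varepsilon^{-2}$ rounds, during which a half-built set may be a very poor action. We therefore keep in every action a *base* $B$ whose gap is already $O(\varepsilon)$. The base is so well separated that no later threshold forces us to remove one of its cities.

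Second, comparing a new city with $k$ selected ones takes two actions, each omitting a different selected city. The base must thus leave two spare centers. The key observation is that, once it no longer does, at most one center remains to be learned.

### 3.1 Algorithm

The policy works in phases, each with a level $L$ and a precision $\varepsilon$. At the start of a phase it sets
$$M\triangleq\lceil16\sigma^2\Lambda/\varepsilon^2\rceil,$$
where $\sigma^2=1/4$ under Assumption 1 and $\sigma^2=L+7\varepsilon$ under Assumption 2. It uses two subroutines.

**Test**$(v,Q,\tau)$, for $|Q|\le k$ and $v\notin Q$. If $|Q|<k$, play $Q\cup\{v\}$ for $M$ rounds. If $|Q|=k$, take distinct $a,b\in Q\setminus B$, and play $(Q\setminus\{a\})\cup\{v\}$ and $(Q\setminus\{b\})\cup\{v\}$ for $M$ rounds each. For each $u\in Q$, average the first $M$ observations of $\{u,v\}$ made in this test. Answer *far* if all these averages are at least $\tau+\varepsilon/2$.

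**Scan**$(P,\tau)$. Start from $Q=P$ and go once through the cities $v\notin P$, stopping as soon as $|Q|=k+1$. Add $v$ to $Q$ whenever Test$(v,Q,\tau)$ answers *far*. Return $Q$. In particular, a set of size $k+1$ is returned unchanged.

> **Algorithm 1 (SPARE-CENTERS)**
>
> **Stage 1.** Set $L=0$, $\varepsilon=1/4$ and $B=I=\emptyset$. Repeat the following phase.
>
> 1. Let $P_6=\mathrm{Scan}(B,L+6\varepsilon)$.
> 2. If $|P_6|\le k-2$, let $Q=\mathrm{Scan}(P_6,L+\varepsilon)$.
>    - If $|Q|=k+1$, set $L\leftarrow L+\varepsilon$. Otherwise set $I\leftarrow Q$.
>    - Set $B\leftarrow P_6$ and $\varepsilon\leftarrow3\varepsilon/4$, and start a new phase.
> 3. If $|P_6|\ge k-1$, let $P_5=\mathrm{Scan}(P_6,L+5\varepsilon)$ and $P_4=\mathrm{Scan}(P_5,L+4\varepsilon)$.
>    - If $|P_4|=k+1$, play $I$ until the end.
>    - Otherwise let $D=P_5$. If $|D|=k$, play $D$ until the end. If $|D|=k-1$, go to Stage 2.
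>
> **Stage 2.** Set $L=0$, $\varepsilon=1/4$ and $W=V\setminus D$. Repeat the following phase, playing arbitrarily if $W$ becomes empty.
>
> 1. Run Test$(v,D,L+2\varepsilon)$ for each $v\in W$.
> 2. If some answer is *far*, keep only the $v\in W$ for which Test$(v,D,L+\varepsilon)$ answers *far*, then set $L\leftarrow L+\varepsilon$.
> 3. Set $\varepsilon\leftarrow3\varepsilon/4$.

The policy calls no offline solver and updates at most $k$ averages per round.

### 3.2 Analysis

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies
$$R_{T,2}(\pi)=O\big(\sqrt{nT\Lambda}\big)\qquad\text{and}\qquad R_{T,2}(\pi)=O\big(n\Lambda/\Delta_{\min}\big).$$

The proof is in Appendix A. The bounds do not depend on $k$, because one test compares a city with all the selected centers at once. The next result, proved in Appendix B, shows that the second bound has the right order.

**Theorem 2.** Let $k\ge3$, $n>2k$ and $0<s\le1/k^2$. Suppose that a policy, possibly depending on $T$, has $R_{T,2}(\pi)=o(T^a)$ for every $a>0$ on every instance satisfying Assumption 1. Then, on one such instance with $\Delta_{\min}=s$,
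$$\liminf_{T\to\infty}\frac{R_{T,2}(\pi)}{\log T}\ge\frac n{72\,\Delta_{\min}}.$$

## 4 The minimax regret for every factor

Call a city an *outlier* if it is at distance $1$ from every other city. Consider $k-1$ outliers and a tight cluster $C$. A cheap action opens all the outliers and one city of $C$, so it observes nothing inside $C$. Any city of $C$ gives a $2$-approximation, but a better factor requires finding the middle of $C$. To do so, the agent must abandon an outlier.

### 4.1 The limit of REDUCE2EXACT

For our problem, REDUCE2EXACT (Perrault, 2022, Assumption 4) provides the following objects. Sub-actions $E_j\in\mathcal E_j(E_1,\dots,E_{j-1})$, for $1\le j\le\ell$, determine an action $A$. Each sub-reward $r_j(\cdot,d)$ attains its maximum on $\mathcal E_j$. There are constants $\lambda_j,\beta_{ej}\ge0$ such that, for all feasible sequences and all metrics $d,d'$,
$$\Delta_\rho(A)\le\sum_j\lambda_j\Big(\max_{E\in\mathcal E_j}r_j(E,d)-r_j(E_j,d)\Big),\qquad |r_j(E_j,d)-r_j(E_j,d')|\le\sum_{e\subset A}\beta_{ej}|d_e-d'_e|,$$
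where the gap is computed under $d$. Perrault constructs such objects for $\rho=2$.

**Proposition 1.** If $n\ge k+2$ and $\rho<2$, no such objects exist.

*Proof.* Take $k-1$ outliers, let $C$ be the remaining cities, and let $s>0$ be small. For $u\in C$, let $d_u$ give length $s$ to the pairs of $C$ containing $u$, and $2s$ to the other pairs of $C$. Then $c^*=s$.

Choose $E_1,\dots,E_\ell$ successively so that $E_j$ maximizes $\max_{u}r_j(\cdot,d_u)$. Under any $d_u$, the $j$-th bracket above is at most
$$\max_{u'}r_j(E_j,d_{u'})-r_j(E_j,d_u)\le s\sum_{e\subset A\cap C}\beta_{ej}.$$
Hence $\Delta_\rho(A)\le Ks\,\mathbb I\{|A\cap C|\ge2\}$ under every $d_u$, with $K$ independent of $s$.

If $|A\cap C|\ge2$, then $A$ misses an outlier and its gap is $1-\rho s>Ks$ for small $s$. If $A\cap C=\{w\}$, its gap under $d_u$ with $u\ne w$ is $\eta s>0$. Both cases are contradictory. ∎

### 4.2 Analysis

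The same obstruction applies to all policies, and our main result measures it.

**Theorem 3.** Under Assumption 1, for all $\rho\ge1$ and $T\ge1$,
$$R^*_{T,\rho}=O\Big(\sqrt{nT\Lambda}+\min\big\{\eta T,\ (\eta nT/k)^{2/3}\Lambda^{1/3}\big\}\Big).$$
If moreover $n>2k$ and $T\ge nk^4$, then
$$R^*_{T,\rho}=\Omega\Big(\sqrt{nT}+\min\big\{\eta T,\ (\eta nT/k)^{2/3}\big\}\Big).$$

The proof is in Appendix C. To obtain the dependence on $n$, we hide the middle of the cluster among decoys that each differ from it in a single unknown pair. Finding it takes a search over $\Omega(n^2)$ pairs, and an expensive round reveals at most $k^2$ of them.

Some condition on $T$ is needed for the $\sqrt{nT}$ term, since uniform exploration does better when $T$ is much smaller than $k^4/n$. Appendix E shows that the threshold is not caused by the positive part in Definition 1.

### 4.3 Bounded outcomes

For outcomes in $[0,1]$, short distances have small variance. This improves the rates on both sides of the threshold without moving it. The proof is in Appendix D.

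**Theorem 4.** Under Assumption 2, the following hold, with $n>2k$ in the lower bounds.

(a) If $\rho\ge2$, then, with $1/0=\infty$,
$$R^*_{T,\rho}=O\Big(n\Lambda\Big(\Lambda+\min\Big\{n,\frac1{\rho-2}\Big\}\Big)\Big),$$
and $R^*_{T,\rho}=\Omega(n)$ for $T\ge nk^2$.

(b) If $1<\rho<2$, then
$$R^*_{T,\rho}=O\Big(\frac nk\sqrt{\frac{T\Lambda}{\rho-1}}\Big)\qquad\text{and}\qquad R^*_{T,\rho}=\Omega\Big(\min\Big\{\eta T,\ \frac nk\sqrt{\eta T}\Big\}\Big).$$

## 5 Conclusion

For the $k$-center semi-bandit, the factor imposed by NP-hardness is also the smallest one that permits the fast statistical rate. At this factor, with sub-Gaussian outcomes, a polynomial-time policy learns as fast as in a bandit with one arm per city, up to a logarithmic factor.

Some questions remain. We have not determined the sub-Gaussian rate for all $T<nk^4$. For bounded outcomes at exactly $\rho=2$, our bounds differ by a factor $n$. There, as for $\rho<2$, our upper bound solves an offline instance exactly. We do not know whether an efficient policy can have regret polynomial in $n$ and $\log T$ in that critical case.

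## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.
- W. Chen, Y. Wang, Y. Yuan and Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR*, 2016.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.
- D. Hochbaum and D. Shmoys. A best possible heuristic for the $k$-center problem. *Math. Oper. Res.*, 1985.
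- W.-L. Hsu and G. Nemhauser. Easy and hard bottleneck location problems. *Discrete Appl. Math.*, 1979.
- N. Jali, N. Karamchandani and S. Moharir. Greedy $k$-center from noisy distance samples. arXiv:2011.01973, 2020.
- J. Kirschner, T. Lattimore and A. Krause. Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. *JMLR*, 2023.
- F. Kong, Y. Yang, W. Chen and S. Li. The hardness analysis of Thompson sampling for combinatorial semi-bandits with greedy oracle. *NeurIPS*, 2021.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- P. Perrault. When combinatorial Thompson sampling meets approximation regret. *NeurIPS*, 2022. arXiv:2302.11182.
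- S. Wang and W. Chen. Thompson sampling for combinatorial semi-bandits. *ICML*, 2018.

## A Proof of Theorem 1

Steps 1 to 3 cover both assumptions, since Appendix D reuses them. Let $\bar X$ be the average of $M$ independent outcomes of an arm of mean $\mu$. Consider the event $\{\bar X\ge\theta\}$ for $\theta>\mu$, or $\{\bar X\le\theta\}$ for $\theta<\mu$. By the standard Chernoff bounds, its probability is at most
$$e^{-2M(\theta-\mu)^2}\ \text{ under Assumption 1},\qquad \exp\Big(-\frac{M(\theta-\mu)^2}{2(\theta\vee\mu)}\Big)\ \text{ under Assumption 2}.\tag{1}$$

**Step 1: all tests are correct.** In a test at threshold $\tau$, call an average *wrong* if $\mu\le\tau$ and $\bar X\ge\tau+\varepsilon/2$, or if $\mu\ge\tau+\varepsilon$ and $\bar X<\tau+\varepsilon/2$.

Each test uses fresh outcomes. Given the past, an average is therefore wrong with probability at most $e^{-M\varepsilon^2/(8\sigma^2)}\le e^{-2\Lambda}$, by (1). Under Assumption 2, this uses $\tau+\varepsilon\le L+7\varepsilon$ and the fact that $(\mu-\theta)^2/\mu$ increases in $\mu>\theta$.

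At most $T$ tests are started, each with at most $k$ averages. So no average is wrong with probability at least $1-1/T$. The complementary event adds at most $1$ to the regret, and we exclude it from now on.

A *far* answer then implies $d(v,u)>\tau$ for all $u\in Q$. Any other answer implies $d(v,Q)<\tau+\varepsilon$. Consequently, $Q=\mathrm{Scan}(P,\tau)$ satisfies
$$\operatorname{sep}(Q)\ge\min\{\operatorname{sep}(P),\tau\},\qquad\text{and}\qquad c(Q)\le\tau+\varepsilon\ \text{ if }|Q|\le k.\tag{2}$$

**Step 2: Stage 1.** We claim that, at the start of each phase, $|B|\le k-2$, $|I|\le k$ and
$$L\le2c^*,\qquad c(I)\le L+4\varepsilon,\qquad\operatorname{sep}(B)\ge L+6\varepsilon,\qquad c(B)\le L+10\varepsilon.\tag{3}$$
This holds initially. Suppose it holds in a phase that executes line 2. The new parameters are $L'\in\{L,L+\varepsilon\}$ and $\varepsilon'=3\varepsilon/4$. By (2), the new base satisfies
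$$\operatorname{sep}(P_6)\ge L+6\varepsilon\ge L'+6\varepsilon',\qquad c(P_6)\le L+7\varepsilon\le L'+10\varepsilon'.$$
If $|Q|=k+1$, then $L'=L+\varepsilon\le\operatorname{sep}(Q)\le2c^*$ by Lemma 1(a), and $c(I)\le L+4\varepsilon=L'+4\varepsilon'$. Otherwise $L'=L$, and the new $I$ has cost at most $L+2\varepsilon\le L'+4\varepsilon'$. This proves the claim.

Now suppose that line 3 is executed. By (2) and (3), $\operatorname{sep}(P_j)\ge L+j\varepsilon$ for $j=4,5,6$. If $|P_4|=k+1$, then
$$c(I)\le L+4\varepsilon\le\operatorname{sep}(P_4)\le2c^*,$$
so playing $I$ causes no regret.

Otherwise the nested sets $P_6\subset P_5\subset P_4$ have sizes in $\{k-1,k\}$. Hence $D=P_j=P_{j-1}$ for some $j\in\{5,6\}$. Applying (2) to the scan that produced $P_{j-1}$ gives
$$c(D)\le L+j\varepsilon\le\operatorname{sep}(D).\tag{4}$$
If $|D|=k$, Lemma 1(b) gives $c(D)\le2c^*$, so playing $D$ causes no regret.

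**Step 3: Stage 2.** We claim that, at the start of each phase, $W$ contains a city $v^*$ with $d(v^*,D)=c(D)$, and
$$d(v,D)\ge L\ \text{ for all }v\in W,\qquad c(D)\le L+4\varepsilon.\tag{5}$$
This holds initially. If line 1 gives no *far* answer, then $c(D)=d(v^*,D)<L+3\varepsilon=L+4\varepsilon'$, and the claim is preserved.

Otherwise $c(D)>L+2\varepsilon$, so $v^*$ passes the test of line 2. Every surviving city has $d(v,D)>L+\varepsilon=L'$, and $c(D)\le L+4\varepsilon=L'+4\varepsilon'$. The claim is again preserved.

By (4) and (5), every action $A=D\cup\{v\}$ with $v\in W$ has $c(A)\le L+4\varepsilon$ and $\operatorname{sep}(A)=d(v,D)\ge L$. Lemma 1(b) then shows that
$$c(A)\le2c^*\qquad\text{or}\qquad L\le2c^*.\tag{6}$$
The actions played in the tests of Stage 1 contain $B$. By (3), they also satisfy (6), and they cost at most $L+10\varepsilon$. Thus, for every $\rho\ge2$, each action played in a test of either stage satisfies
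$$\Delta_\rho(A)\le0\vee\Big(10\varepsilon-\frac{\rho-2}2L\Big).\tag{7}$$

**Step 4: summing over phases.** A phase has at most $3n$ tests, which last at most $6nM$ rounds in total. Under Assumption 1, (7) bounds its regret by $O(n\Lambda/\varepsilon)$.

Fix $x>0$. Since $\varepsilon$ decreases geometrically in each stage, the phases with $10\varepsilon\ge x$ contribute $O(n\Lambda/x)$. The other phases contribute at most $Tx$, and they contribute nothing if $x=\Delta_{\min}$. Taking $x=\sqrt{n\Lambda/T}$ and $x=\Delta_{\min}$ gives the two bounds. ∎

## B Proof of Theorem 2

Our lower bounds use three standard facts (Lattimore and Szepesvári, 2020, Chapters 14 and 15). Let $\mathbb P,\mathbb P'$ be the laws of the history, including the policy's random seed, under two instances with independent arms. Then
$$\mathrm{KL}(\mathbb P,\mathbb P')=\sum_e\mathbb E[\text{number of observations of }e]\;\mathrm{KL}(\mathbb P_{X_e},\mathbb P'_{X_e}).$$
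For a variable $Z\in[0,T]$ and an event $F$, the Pinsker and Bretagnolle–Huber inequalities give
$$|\mathbb EZ-\mathbb E'Z|\le T\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')/2},\qquad\mathbb P(F^c)+\mathbb P'(F)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.$$
Under Assumption 1 we take independent outcomes $\mathcal N(d_e,1/4)$. Shifting a mean by $x$ then has divergence $2x^2$.

Let $d$ consist of $k-3$ outliers, two cities $y,z$ at distance $s$, and a set $C$ of $n-k+1$ cities at mutual distance $0$. All remaining distances are $1$. Then $c^*=0$ and $\Delta_{\min}=s$. The actions of gap zero, which we call *good*, consist of the outliers, $y$, $z$ and one city of $C$.

For $v\in C$, let $d_v$ be obtained by placing $v$ at distance $3s$ from the rest of $C$. Under $d_v$, opening the outliers, $y$, $v$ and another city of $C$ costs $s$. Every good action costs $3s$, and so has gap at least $s$.

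Let $Y_v$ count the observations of pairs $\{v,w\}\subset C$. Let $F$ be the event that good actions are played in at least $T/2$ rounds. Writing $R(d)$ for the regret under $d$, we get
$$R(d)+R(d_v)\ge\frac{sT}2\big(\mathbb P_d(F^c)+\mathbb P_{d_v}(F)\big)\ge\frac{sT}4e^{-18s^2\,\mathbb E_dY_v}.$$
The assumption on the policy gives $\liminf\mathbb E_dY_v/\log T\ge1/(18s^2)$.

An action with $j$ cities in $C$ adds $j(j-1)$ to $\sum_vY_v$. Its gap under $d$ is at least $s$ if $j=2$, and equals $1$ if $j\ge3$. Since $k^2\le1/s$, we get $\sum_v\mathbb E_dY_v\le2R(d)/s$. Therefore $\liminf R(d)/\log T\ge|C|/(36s)\ge n/(72s)$. ∎

## C Proof of Theorem 3

**Step 1: the upper bound.** Since $\Delta_\rho\le\Delta_2+\eta c^*$, Algorithm 1 has regret
$$O(\sqrt{nT\Lambda})+\eta c^*T.\tag{8}$$
This settles the case $\eta=0$ and the first term of the minimum. For the second term, let
$$w\triangleq\Big(\frac{n^2\Lambda}{k^2\eta T}\Big)^{1/3},\qquad\text{so that}\qquad\eta wT=(\eta nT/k)^{2/3}\Lambda^{1/3}.$$
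We may assume $w\le1$, as otherwise (8) suffices.

Partition $V$ into $O(n/k)$ blocks of size at most $\lfloor k/2\rfloor$. The unions of two blocks give $O(n^2/k^2)$ *covering actions*, which together observe every pair. Play each of them $\lceil2\Lambda/w^2\rceil$ times, at a total regret of $O(\eta wT)$. By (1), with probability at least $1-1/T$, the resulting estimates satisfy $|\hat d-d|\le w$ on every pair.

Let $\hat c$ be the cost computed from $\hat d$, with $\hat d(v,v)=0$, and let $\hat A$ minimize it. Then $|\hat c-c|\le w$ and $c(\hat A)\le c^*+2w$. The policy continues in one of three ways.

- If $\eta\ge1/2$, it plays $\hat A$, whose gap is at most $2w\le4\eta w$.
- If $\eta<1/2$ and $\hat c(\hat A)\ge5w$, it plays $\hat A$. Here $c^*\ge4w$, so $c(\hat A)\le\frac32c^*$ and the gap is zero.
- Otherwise $c^*\le6w$, and it runs Algorithm 1 and applies (8).

In each case the regret is $O(\sqrt{nT\Lambda}+\eta wT)$.

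For the lower bounds, fix a policy and let $R$ be its worst-case regret. The instances have a scale $s\le1/8$. Let $\kappa$ bound the divergence of one outcome from mean $0$ to mean $s$, and from mean $s$ to mean $2s$. For Gaussian outcomes we take $\kappa=2s^2$. A round is *costly* if its action misses an outlier, in which case its cost is $1$.

**Step 2: the $\sqrt{nT}$ term.** Take $k-2$ outliers and a set $C$ of $N=n-k+2$ other cities. Then $N\ge4$ and $N\ge n/2$. Under $d_0$, all distances inside $C$ vanish. For $v\in C$, the metric $d_v$ places $v$ at distance $s$ from the rest of $C$. All these metrics have $c^*=0$, so the gap equals the cost for every $\rho$.

A round that is not costly opens exactly two cities of $C$. Let $Z_v$ count such rounds in which $v$ is open, and let $Y_v$ count the observations of pairs $\{v,w\}\subset C$. Under $d_0$ the expected number of costly rounds is at most $R$, so
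$$\sum_vZ_v\le2T,\qquad\sum_v\mathbb E_0Y_v\le2T+k^2R.$$
The regret under $d_v$ is at least $s(T-\mathbb E_vZ_v)$, and $\mathbb E_vZ_v\le\mathbb E_0Z_v+T\sqrt{\kappa\,\mathbb E_0Y_v/2}$. Averaging over $v$ and using concavity,
$$R\ge sT\Big(1-\frac2N-\sqrt{\frac{\kappa(2T+k^2R)}{2N}}\Big).$$
If $R\le T/k^2$ and $\kappa=N/(24T)$, the bracket is at least $1/4$. Hence
$$R\ge\min\{T/k^2,\ sT/4\}\qquad\text{when }\kappa=N/(24T).\tag{9}$$
For Gaussian outcomes this choice is $s=\sqrt{N/(48T)}$. When $T\ge nk^4$, we have $s\le1/8$ and $T/k^2\ge\sqrt{nT}$. Thus $R=\Omega(\sqrt{nT})$.

**Step 3: instances for $\rho<2$.** Take $k-1$ outliers. Split the other $n-k+1$ cities as evenly as possible into sets $U$ and $H$, of sizes $p$ and $q$. Since $n>2k$, both sizes are at least $\max\{2,n/4\}$.

For a map $\varphi:U\to H$, define $d_\varphi$ on $U\cup H$ as follows. The pairs inside $H$ and the pairs $\{u,\varphi(u)\}$ have length $2s$. All other pairs have length $s$. For $u\in U$, let $d_{\varphi,u}$ be obtained by shortening $\{u,\varphi(u)\}$ to $s$. These are metrics, since lengths in $\{s,2s\}$ always satisfy the triangle inequality. Note that $d_{\varphi,u}$ does not depend on $\varphi(u)$.

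A round that is not costly opens exactly one city of $U\cup H$. Let $Z_u$ count such rounds in which this city is $u$. In all these instances $c^*\le2s$, so a costly round has gap at least $1-4s\ge1/2$. Under $d_{\varphi,u}$, a round that is not costly has cost $c^*=s$ if it opens $u$, and cost $2s$ otherwise. Therefore
$$R\ge\eta s\,(T-\mathbb E_{\varphi,u}Z_u).\tag{10}$$

**Step 4: the middle of the cluster is hard to find.** Let $Y_u$ count the observations of pairs $\{u,h\}$ with $h\in H$. Let $G$ be the maximum over $\varphi$ of the expected number of costly rounds under $d_\varphi$. Only costly rounds observe pairs between $U$ and $H$, and each observes at most $k^2/4$ of them. So
$$\sum_uZ_u\le T,\qquad\sum_u\mathbb E_\varphi Y_u\le k^2G/4.$$

Fix $m>0$ and $u\in U$. Truncate the interaction just before the first action that would bring $Y_u$ above $m$. The truncated history and the random seed determine the variable
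$$Z'_u\triangleq Z_u\,\mathbb I\{Y_u\le m\}+T\,\mathbb I\{Y_u>m\},$$
which satisfies $Z_u\le Z'_u\le Z_u+TY_u/m$.

The truncated history contains at most $m$ observations of the $q$ pairs $\{u,h\}$. Its law under $d_{\varphi,u}$ does not depend on $\varphi(u)$. On average over $\varphi(u)$, it therefore contains at most $m/q$ expected observations of $\{u,\varphi(u)\}$, the only pair on which $d_{\varphi,u}$ and $d_\varphi$ differ. The divergence from its law under $d_{\varphi,u}$ to its law under $d_\varphi$ is thus at most $\kappa m/q$ on average.

Apply Pinsker's inequality to $Z_u'$, and average uniformly over $\varphi$ and $u$. This gives
$$\operatorname*{avg}_{\varphi,u}\ \frac{\mathbb E_{\varphi,u}Z_u}T\le\frac1p+\frac{k^2G}{4pm}+\sqrt{\frac{\kappa m}{2q}}.\tag{11}$$
Take $m=q/(32\kappa)$, so that the last term is $1/8$, and note that $G\le2R$. If the middle term is at least $1/8$, then $R\ge pm/(4k^2)$. Otherwise the right-hand side is at most $3/4$, and (10) gives $R\ge\eta sT/4$. Hence
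$$R\ge\min\Big\{\frac{pq}{128\,\kappa k^2},\ \frac{\eta sT}4\Big\}.\tag{12}$$

Finally, take $\kappa=2s^2$ and $s=\min\{1/8,\ (n^2/(k^2\eta T))^{1/3}\}$. Then $n^2/(k^2s^2)\ge\eta sT$. As $pq\ge n^2/16$, we get
$$R=\Omega(\eta sT)=\Omega\big(\min\{\eta T,(\eta nT/k)^{2/3}\}\big).$$
Together with Step 2, this proves the theorem. ∎

## D Proof of Theorem 4

We need one more consequence of (1). Let $\gamma\in(0,1)$ and $x=\gamma\mu+16\Lambda/(\gamma M)$. Then $\mu+x\le2x/\gamma$, so
$$\mathbb P\Big(|\bar X-\mu|>\gamma\mu+\frac{16\Lambda}{\gamma M}\Big)\le2e^{-M\gamma x/4}\le2e^{-4\Lambda}.\tag{13}$$
We apply this to at most $2n^2$ estimates, so its failure adds at most $1$ to the regret.

**Step 1: $\rho>2$.** Run Algorithm 1 with $\sigma^2=L+7\varepsilon$. By (7), a phase has regret $O(n\Lambda(1+L/\varepsilon))$, and it has no regret if $L/\varepsilon\ge20/(\rho-2)$.

A completed phase lasts at least $M\ge1/\varepsilon$ rounds, so there are $O(\Lambda)$ phases. Within a stage, each phase multiplies a positive $L/\varepsilon$ by at least $4/3$. The values of $L/\varepsilon$ below $20/(\rho-2)$ therefore sum to $O(1/(\rho-2))$. The regret is $O(n\Lambda(\Lambda+1/(\rho-2)))$.

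**Step 2: $\rho=2$.** Run the same policy, but interrupt it if a phase starts with $L\ge10\varepsilon$. By Step 1, the regret before any interruption is $O(n\Lambda^2)$.

At an interruption, let $P=B$ in Stage 1 and $P=D$ in Stage 2. Then $1\le|P|\le k-1$, and $c(P)\le2L$ by (3) or (5). Also $L\le1$, because $L+4\varepsilon$ never increases within a stage. Take $\gamma=1/100$ and $M=\lceil160000\Lambda/L\rceil$ in (13), so that every estimate below satisfies
$$|\hat d-d|\le(d+L)/100.$$

For each $u\notin P$, play $P\cup\{u\}$ for $M$ rounds, and let $a(u)$ be the city of $P$ estimated closest to $u$. Then $d(u,a(u))\le3L$. For $u\in P$, let $a(u)=u$. Next, estimate each pair $\{u,v\}$ by playing $(P\setminus\{a(u)\})\cup\{u,v\}$ for $M$ rounds. All these actions cost at most $c(P)+3L\le5L$, so their total regret is $O(n^2ML)=O(n^2\Lambda)$.

Let $\hat A$ minimize the estimated cost $\hat c$. We have
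$$0.99\,c(\hat A)-0.01L\le\hat c(\hat A)\le1.01\,c^*+0.01L.$$

- If $\hat c(\hat A)\ge L/4$, then $L\le5c^*$, which gives $c(\hat A)\le2c^*$. We play $\hat A$ until the end.
- Otherwise $c^*\le c(\hat A)<L/2$. By (3), the interruption occurred in Stage 2. By (6), $D\cup\{v\}$ has gap zero for any $v\in W$, and we play it until the end.

The regret is $O(n\Lambda^2+n^2\Lambda)$. This bound also holds for every $\rho>2$.

**Step 3: $1<\rho<2$.** Let $\gamma=(\rho-1)/(\rho+1)<1/3$, so that $(1+\gamma)/(1-\gamma)=\rho$. Play each of the $K=O(n^2/k^2)$ covering actions $M$ times, then play the estimated optimum $\hat A$. By (13),
$$c(\hat A)\le\rho c^*+\frac{48\Lambda}{\gamma M}.$$
If $T\ge K$, the choice $M=\lceil\sqrt{T\Lambda/(\gamma K)}\rceil$ gives regret $O(\sqrt{KT\Lambda/\gamma})$. If $T<K$, this bound is trivial.

**Step 4: the lower bounds.** Use independent Bernoulli outcomes in Steps 2 to 4 of Appendix C. For $s\le1/8$, the two relevant divergences satisfy
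$$\mathrm{kl}(0,s)=-\log(1-s)\le2s,\qquad\mathrm{kl}(s,2s)\le\frac{s^2}{2s(1-2s)}\le2s.$$
We can therefore take $\kappa=2s$. With $s=N/(48T)$, (9) gives $R=\Omega(n)$ for $T\ge nk^2$. With $s=\min\{1/8,\ n/(k\sqrt{\eta T})\}$, (12) gives the lower bound in (b). ∎

## E Regret without the positive part

Approximation regret is sometimes defined as $\mathbb E\sum_t(c(A_t)-\rho c^*)$, so that good rounds can compensate for bad ones. Our upper bounds remain valid for this smaller quantity. We show that, under Assumption 1, its worst-case value $\bar R$ is still of order at least $T^{2/3}$ whenever $\rho<2$, $n>2k$ and $n\ge16/\eta$.

Use the Gaussian instances of Appendix C, Step 3, with
$$s=\eta\Big(\frac{pq}{96k^2T}\Big)^{1/3},\qquad m=\frac{\eta^2q}{8\kappa},$$
and with $T$ large enough that $s\le1/8$. Suppose that $\bar R\le sT$. Under $d_\varphi$, a costly round contributes at least $1/2$, and any other round contributes at least $-2s$. Hence $G\le6sT$, and each of the three terms on the right of (11) is at most $\eta/4$.

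Under $d_{\varphi,u}$, the new regret is at least $s(\eta T-\mathbb E_{\varphi,u}Z_u)$. By (11), this is at least $\eta sT/4$ for some $\varphi$ and $u$. The same lower bound is immediate if $\bar R>sT$. Thus every policy has $\bar R=\Omega\big(\eta^2(nT/k)^{2/3}\big)$. ∎
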